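\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\xb}{\bm{x}}
\newcommand{\tb}{\bm{\theta}}
\newcommand{\ab}{\bm{a}}
\newcommand{\gb}{\bm{g}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\phib}{\bm{\phi}}
\newcommand{\sigb}{\bm{\sigma}}
\newcommand{\Rb}{\bm{R}}
\newcommand{\Qb}{\bm{Q}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Ziv-Zakai-Type Bounds That Dominate the Tighter Bayesian Lower Bounds on the Mean-Square Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
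\maketitle

\begin{abstract}
Each Bayesian lower bound of the Weiss-Weinstein family has a tighter form, in which the covariance inequality is applied under the posterior distribution. We prove that each of these tighter forms is in turn dominated by a bound built from binary hypothesis tests along suitable paths in the parameter space. The result holds for any vector parameter and any square-integrable function of it. For a scalar parameter, it implies that the ordinary Ziv-Zakai bound, which requires no posterior expectation, is always at least as large as the tighter Bayesian Cram\'er-Rao bound (TBCRB). If the posterior is log-concave, the Ziv-Zakai bound closes at least half of the gap between the TBCRB and the minimum mean-square error, and this fraction is sharp. For a parameter of dimension $K$, a related matrix bound closes a sharp fraction $1/(K+1)$. We also obtain, in any dimension, posterior-free bounds that dominate the weighted Bayesian Cram\'er-Rao bounds. In contrast, no bound based only on tests between fixed pairs of parameter values can dominate the TBCRB when $K\geq2$. In an example, one of the new posterior-free bounds is exact at every sample size, whereas neither the TBCRB nor the optimally weighted bound is.
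\end{abstract}

\section{Introduction}

\subsection{Background on the two families of Bayesian lower bounds}

The best accuracy with which a random parameter can be estimated is usually measured by the minimum mean-square error (MMSE). Since this quantity is seldom explicit, estimators are compared with Bayesian lower bounds (BLBs) instead. Most BLBs belong to one of two families \cite{VTB07}. The Weiss-Weinstein family \cite{WW88} comes from the covariance inequality and contains the Bayesian Cram\'er-Rao bound (BCRB) \cite{VT68}. The Ziv-Zakai family \cite{ZZ69,CZZ75,BSEV97} comes from error probabilities of hypothesis tests.

Chaumette and Fritsche \cite{CF18} observed that a bound of the first family can only increase if the covariance inequality is applied for each observation before averaging. Bacharach, Fritsche, Orguner and Chaumette \cite[Theorem~2]{BFOC19} proved this \emph{tighter covariance inequality} for vector parameters, and studied the resulting tighter BCRB (TBCRB). The gain has a cost: a nonlinear function of posterior expectations must be integrated over the observation space.

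Several other refinements of the BCRB are available. The weighted BCRBs \cite{BMZ87,GL95} avoid posterior expectations. Their weight was optimized by Tsang \cite{Tsa20} and by Aharon and Tabrikian \cite{AT24}, who also found an asymptotically tight choice, and the augmented van Trees inequality \cite{You26} has the same form. For a scalar parameter, the mean entropy power of the posterior lies between the TBCRB and the MMSE, by Stam's inequality \cite{Mer26}.

On the testing side, the Ziv-Zakai bound (ZZB) has been strengthened in \cite{RT10}, and extended to arbitrary priors in \cite{JDC24}. The construction closest to ours is that of Tsang \cite{Tsa23}, who treats a general parameter of interest by moving the test points with transformations that increase it by at least a prescribed amount. Clarkson \cite{Cla19} related the error probability for close hypotheses to the Bayesian Fisher information. The ZZB has been compared with the BCRB and with entropy bounds in examples and in limiting regimes \cite{VTB07,JDC24,Mer26}. We know of no earlier general ordering between the two families.

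This paper strengthens the tighter covariance inequality by establishing such an ordering. It makes three contributions.
\begin{enumerate}
\item Every tighter BLB is dominated by a testing bound (Theorem~\ref{thm:main}). The new ingredient is a weight on pairs of test points. It arises from placing the decision threshold at the \emph{average of the estimated function along a path} joining the two points, in place of the midpoint of its two values.
\item The gain is quantified with sharp constants (Theorem~\ref{thm:gap}, Corollary~\ref{cor:scalar}). In particular, for the estimation of a scalar parameter,
\[
\mathrm{ZZB}\geq\mathrm{TBCRB},\qquad\text{and}\qquad
\mathrm{ZZB}\geq\tfrac12(\mathrm{MMSE}+\mathrm{TBCRB})\quad\text{for log-concave posteriors.}
\]
\item Posterior expectations can be dispensed with for the scalar TBCRB of a monotone function, and for the weighted BCRBs in any dimension (Theorem~\ref{thm:flow}). Tests between fixed pairs cannot achieve this for the vector TBCRB (Proposition~\ref{prp:impossible}).
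\end{enumerate}

Section~\ref{sec:known} recalls the bounds to be compared. Section~\ref{sec:general} contains the general results. Section~\ref{sec:CR} applies them to bounds of Cram\'er-Rao type and to efficiency. Section~\ref{sec:example} treats the estimation of a Gaussian scale parameter, and Section~\ref{sec:conclusion} concludes.

\subsection{Notations and standing assumptions}

The observation $\xb\in\R^N$ and the parameter $\tb\in\Theta\subseteq\R^K$ have a joint density $p(\xb,\tb)$, with prior $p(\tb)$ and posterior $p(\tb|\xb)$. The quantity to be estimated is $\gb(\tb)\in\R^L$, where $\E\|\gb(\tb)\|^2<\infty$. The error matrix of an estimator $\widehat{\gb}(\xb)$ is $\mathbf{MSE}(\widehat{\gb})$, and $\mathbf{MMSE}=\E[\mathrm{Cov}(\gb|\xb)]$. Light letters are used for scalar quantities.

We write $\succeq$ for the positive semi-definite order, $\Qb^{+}$ for the pseudo-inverse, and $y_+=\max\{y,0\}$. By convention, $0/0=0$. Matrix inequalities are often read along a vector $\ab\in\R^L$, and then $g=\ab\T\gb$. All functions are jointly measurable in their arguments, and independent auxiliary random variables may be adjoined to the probability space.

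\section{Covariance bounds and the Ziv-Zakai bound}\label{sec:known}

Let $\mathcal H$ be the set of functions $\phi(\xb,\tb)$ with $\E[\phi^2]<\infty$ and $\E[\phi|\xb]=0$. For $\phib\in\mathcal H^M$, put $\Rb_{\xb}=\E[\gb\phib\T|\xb]$ and $\Qb_{\xb}=\E[\phib\phib\T|\xb]$. For estimators, the tighter covariance inequality \cite[Theorem~2 and Section~III-B]{BFOC19} reads
\begin{equation}\label{eq:source}
\mathbf{MSE}(\widehat{\gb})\succeq\mathbf{MMSE}\succeq
\underbrace{\E[\Rb_{\xb}\Qb_{\xb}^{+}\Rb_{\xb}\T]}_{\mathbf{TBLB}}
\succeq
\underbrace{\E[\Rb_{\xb}]\,\E[\Qb_{\xb}]^{+}\,\E[\Rb_{\xb}]\T}_{\mathbf{BLB}}.
\end{equation}
Along $\ab$, the tighter bound is generated by the single function $\phi_{\ab}=\ab\T\Rb_{\xb}\Qb_{\xb}^{+}\phib$, because
\begin{equation}\label{eq:phia}
\E[g\phi_{\ab}|\xb]=\E[\phi_{\ab}^2|\xb]=\ab\T\Rb_{\xb}\Qb_{\xb}^{+}\Rb_{\xb}\T\ab .
\end{equation}

The TBCRB and the BCRB correspond to $\phib^{\mathrm{CR}}=-\nabla_{\tb}\ln p(\tb|\xb)$. The minus sign does not affect the bounds. Whenever these two bounds appear, we assume the following condition.
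\begin{itemize}
\item[(R)] The set $\Theta$ is open and convex. For a.e.\ $\xb$, the posterior density, extended by zero, belongs to the Sobolev space $W^{1,1}(\R^K)$. Moreover, $\E\|\phib^{\mathrm{CR}}\|^2<\infty$.
\end{itemize}
For $K=1$, the Sobolev condition means absolute continuity on $\R$ with an integrable derivative.

Finally, for $K=1$ and $g(\theta)=\theta$, the ZZB without valley filling \cite{BSEV97} is
\begin{equation}\label{eq:ZZB}
\mathrm{ZZB}=\iint_{s<t}\frac{t-s}{2}\Bigl[\int\min\{p(\xb,s),p(\xb,t)\}\dd\xb\Bigr]\dd s\dd t .
\end{equation}
The bracket is $p(s)+p(t)$ times the minimum error probability of the test between $\theta=s$ and $\theta=t$ with prior odds $p(s):p(t)$. We call a bound \emph{posterior-free} if the observation model enters it only through minimum error probabilities of tests between pairs of parameter values.

\section{A general class of testing bounds}\label{sec:general}

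\subsection{A weight for pairs of test points}

We first work on an open interval $J\subseteq\R$, with a locally integrable function $g$ and an antiderivative $G$ of $g$. For $s<t$ in $J$, let
\[
m(s,t)=\frac{G(t)-G(s)}{t-s}.
\]
We call $(s,t)$ \emph{admissible} if, on $[s,t]$, the graph of $G$ lies on or below its chord. This is equivalent to each of the conditions
\begin{equation}\label{eq:adm}
m(s,r)\leq m(s,t)\ \text{ for all } r\in(s,t);
\qquad\qquad
m(r,t)\geq m(s,t)\ \text{ for all } r\in(s,t).
\end{equation}
Define
\begin{equation}\label{eq:w}
w(s,t)=\frac{2\,\bigl(m(s,t)-g(s)\bigr)_+\,\bigl(g(t)-m(s,t)\bigr)_+}{t-s}\;\ind\{(s,t)\text{ is admissible}\},
\end{equation}
and, for a density $f$ that vanishes outside $J$,
\begin{equation}\label{eq:Zf}
\mathcal Z(f,g)=\iint_{s<t,\ s,t\in J}w(s,t)\min\{f(s),f(t)\}\dd s\dd t .
\end{equation}
If $g$ is nondecreasing, all pairs are admissible. If $g(t)=t$, then $w(s,t)=(t-s)/2$, as in \eqref{eq:ZZB}.

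The useful property of $w$ is that it is an exact derivative in each of its two arguments. This is shown by a running-maximum argument of the rising-sun type. Put
\[
\overline m_s(\beta)=\sup_{s<r\leq\beta}m(s,r),\qquad
\underline m_t(\alpha)=\inf_{\alpha\leq r<t}m(r,t).
\]

\begin{proposition}\label{prp:weight}
Let $s$ and $t$ be Lebesgue points of $g$. For all $c\in\R$, and all $\beta>s$ and $\alpha<t$ in $J$,
\begin{align}
\int_s^\beta w(s,r)\,\ind\{m(s,r)<c\}\dd r&=\bigl(\min\{c,\overline m_s(\beta)\}-g(s)\bigr)_+^2,\label{eq:right}\\
\int_\alpha^t w(r,t)\,\ind\{m(r,t)\geq c\}\dd r&=\bigl(g(t)-\max\{c,\underline m_t(\alpha)\}\bigr)_+^2.\label{eq:left}
\end{align}
\end{proposition}

\begin{IEEEproof}
The function $m(s,\cdot)$ tends to $g(s)$ at $s$. It is locally absolutely continuous on $(s,\beta]$, with derivative $(g(r)-m(s,r))/(r-s)$. Its running maximum $\overline m_s$ is nondecreasing and has the same limit at $s$. It is also locally absolutely continuous, since its increments are bounded by the variation of $m(s,\cdot)$.

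By \eqref{eq:adm}, the pair $(s,r)$ is admissible exactly when $\overline m_s(r)=m(s,r)$. The derivatives of the two functions agree a.e.\ on that set, and $\overline m_s$ is locally constant on its open complement. Therefore
\[
w(s,r)=\frac{\mathrm d}{\mathrm dr}\bigl(\overline m_s(r)-g(s)\bigr)^2\qquad\text{for a.e. } r.
\]
Where $w(s,r)>0$, the condition $m(s,r)<c$ is the same as $\overline m_s(r)<c$. The latter defines a possibly empty interval with left endpoint $s$. Integrating over it gives \eqref{eq:right}.

Likewise, $m(\cdot,t)$ has derivative $(m(r,t)-g(r))/(t-r)$, and $(r,t)$ is admissible exactly when $\underline m_t(r)=m(r,t)$. Hence $w(r,t)=-\frac{\mathrm d}{\mathrm dr}(g(t)-\underline m_t(r))^2$ a.e. The function $\underline m_t$ is nondecreasing and tends to $g(t)$ at $t$. Integrating over the interval where $\underline m_t\geq c$ gives \eqref{eq:left}.
\end{IEEEproof}

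\begin{proposition}\label{prp:valid}
For every density $f$ vanishing outside $J$ and every $c\in\R$,
\begin{equation}\label{eq:valid}
\mathcal Z(f,g)\leq\int(g-c)^2f .
\end{equation}
Moreover, for every admissible pair $(\alpha,\beta)$,
\begin{equation}\label{eq:exact}
\iint_{\alpha<s<t<\beta}w(s,t)\dd s\dd t=\int_\alpha^\beta\bigl(g-m(\alpha,\beta)\bigr)^2 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Consider the test that chooses $t$ when $c>m(s,t)$, and $s$ otherwise. It cannot beat the optimal test:
\begin{equation}\label{eq:test}
\min\{f(s),f(t)\}\leq f(s)\ind\{m(s,t)<c\}+f(t)\ind\{m(s,t)\geq c\}.
\end{equation}
Multiply by $w\geq0$ and integrate. By \eqref{eq:right} and \eqref{eq:left}, the two terms contribute at most $\int(c-g)_+^2f$ and $\int(g-c)_+^2f$. This proves \eqref{eq:valid}.

Now let $(\alpha,\beta)$ be admissible and $c=m(\alpha,\beta)$. For $s,t\in(\alpha,\beta)$, \eqref{eq:adm} gives $\overline m_s(\beta)\geq m(s,\beta)\geq c$ and $\underline m_t(\alpha)\leq m(\alpha,t)\leq c$. The right sides of \eqref{eq:right} and \eqref{eq:left} are then $(c-g(s))_+^2$ and $(g(t)-c)_+^2$. Integrating both over $(\alpha,\beta)$ and adding gives \eqref{eq:exact}.
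\end{IEEEproof}

The next result connects $\mathcal Z$ with the covariance inequality. It requires neither monotonicity of $g$ nor unimodality of $f$.

\begin{proposition}\label{prp:dom}
Let $f$ be a density that vanishes outside $J$ and is locally absolutely continuous on $\R$. Put $\sigma=-f'/f$ on $\{f>0\}$, and assume $\int(g^2+\sigma^2)f<\infty$. Then, for every $\tau\geq0$,
\begin{equation}\label{eq:dom}
\mathcal Z(f,g)\geq2\tau\int g\sigma f-\tau^2\int\sigma^2f .
\end{equation}
If equality holds for some $\tau>0$, then $g-\tau\sigma$ is a.e.\ constant on each connected component of $\{f>0\}$.
\end{proposition}

\begin{IEEEproof}
Both $f$ and $f'$ are integrable, so $f$ tends to zero at infinity. For $\lambda>0$, the set $\{f>\lambda\}$ is therefore the union of a countable family $\mathcal I_\lambda$ of disjoint bounded open intervals, with $f=\lambda$ at their endpoints. Write $\min\{f(s),f(t)\}=\int_0^\infty\ind\{f(s)>\lambda,\,f(t)>\lambda\}\dd\lambda$, and discard the pairs that lie in different intervals. This gives
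\begin{equation}\label{eq:layer}
\mathcal Z(f,g)\geq\int_0^\infty\sum_{I\in\mathcal I_\lambda}\ \iint_{s<t,\ s,t\in I}w(s,t)\dd s\dd t\dd\lambda .
\end{equation}
Fix $I=(\alpha,\beta)\in\mathcal I_\lambda$. Since $f\geq\lambda$ on $[\alpha,\beta]$, this interval lies in $J$, and $g,\sigma\in L^2(I)$.

We first show that, for every nonincreasing $k\in L^2(I)$,
\begin{equation}\label{eq:mono}
\int_Ik\sigma\leq0,\quad\text{with equality only if $k$ is a.e.\ constant.}
\end{equation}
The function $\ell=\ln(f/\lambda)$ is positive on $I$, vanishes at $\alpha$ and $\beta$, and satisfies $\ell'=-\sigma$. In particular, $\int_I\sigma=0$. Up to an endpoint, $\{k>y\}$ is an interval $(\alpha,b_y)$ with $b_y\in[\alpha,\beta]$. Since $k=\int_\R(\ind\{k>y\}-\ind\{0>y\})\dd y$ and $k\sigma$ is integrable, Fubini's theorem gives $\int_Ik\sigma=-\int_\R\ell(b_y)\dd y$. This proves \eqref{eq:mono}.

Next, let $\overline G$ be the least concave majorant of $G$ on $[\alpha,\beta]$, and let $\bar g=\overline G{}'$, which is nonincreasing. On each component $(\alpha_j,\beta_j)$ of $\{\overline G>G\}$, the majorant is the chord of $G$. Thus $(\alpha_j,\beta_j)$ is admissible, and $\bar g=m(\alpha_j,\beta_j)$ on it. On $\{\overline G=G\}$ we have $\bar g=g$ a.e. It follows that $\bar g\in L^2(I)$. Applying \eqref{eq:exact} to each component, and then \eqref{eq:mono} to $\bar g$, we obtain
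\begin{align}
\iint_{s<t,\ s,t\in I}w\ \geq\int_I(g-\bar g)^2
&=\int_I(2\tau g\sigma-\tau^2\sigma^2)+\int_I(g-\bar g-\tau\sigma)^2-2\tau\int_I\bar g\sigma\notag\\
&\geq\int_I(2\tau g\sigma-\tau^2\sigma^2).\label{eq:slice}
\end{align}
Insert this in \eqref{eq:layer}. Since $\int_0^\infty\ind\{f>\lambda\}\dd\lambda=f$, we get \eqref{eq:dom}.

Suppose that equality holds with $\tau>0$. Then \eqref{eq:slice} is an equality for a.e.\ $\lambda$ and every $I\in\mathcal I_\lambda$. On each such interval, $\bar g$ is constant and $g-\tau\sigma=\bar g$ a.e. Every compact subinterval of $\{f>0\}$ is contained in one of these intervals, and the last assertion follows.
\end{IEEEproof}

\subsection{Path systems}

To use these results for a vector parameter, we regard $\tb$ as a point on a random path.

\begin{definition}
A \emph{path system} for $g$ consists of a random label $z$, with values in a standard Borel space, and a real random position $u$, such that:
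\begin{itemize}
\item[i)] $\xb$ is a function of $z$, and $\tb=\bm\gamma(z,u)$ for some function $\bm\gamma$;
\item[ii)] given $z$, the position has a density $f_z$, which vanishes outside an open interval $J_z$ on which $g_z=g(\bm\gamma(z,\cdot))$ is locally integrable.
\end{itemize}
Its \emph{testing bound} is
\begin{equation}\label{eq:Z}
Z=\E[\mathcal Z(f_z,g_z)] .
\end{equation}
The system is \emph{regular} if $f_z$ is a.s.\ locally absolutely continuous on $\R$ and its \emph{score} $\sigma=-f_z'(u)/f_z(u)$ satisfies $\E[\sigma^2|\xb]<\infty$ a.s. It is \emph{adapted} to $(\phib,\ab)$ if it is regular and $\phi_{\ab}=\tau(\xb)\sigma$ a.s.\ for some $\tau(\xb)\geq0$.
\end{definition}

For bounds of Cram\'er-Rao type, the natural paths are straight lines or integral curves of a vector field (Section~\ref{sec:CR}). The following construction covers all generating functions, with no smoothness assumption on the model. It uses the classical correspondence between log-concave densities on $\R$ and concave functions on $(0,1)$ \cite{Bob96}.

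\begin{proposition}\label{prp:exist}
For every $\phib\in\mathcal H^M$ and $\ab\in\R^L$, there is an adapted path system in which $f_z$ depends only on $\xb$ and is log-concave.
\end{proposition}

\begin{IEEEproof}
With independent randomization, any real random variable can be written a.s.\ as its quantile function evaluated at a uniform variable (the distributional transform \cite{Rus09}). Apply this successively to $\phi_{\ab},\theta_1,\ldots,\theta_K$, each time conditionally on $\xb$ and on the uniform variables already obtained. This gives $(U,\bm\xi)$, uniform on $(0,1)\times(0,1)^K$ and independent of $\xb$, such that $\tb$ is a function of $(\xb,\bm\xi,U)$ and $\phi_{\ab}=q_{\xb}(U)$. Here $q_{\xb}$ is nondecreasing and square integrable, with integral zero.

If $q_{\xb}$ vanishes a.e., replace it by the standard normal quantile function and set $\tau(\xb)=0$. Otherwise, set $\tau(\xb)=1$. The function $\Psi_{\xb}(y)=\int_y^1q_{\xb}$ is then concave, zero at $0$ and $1$, and positive in between. Define
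\[
z=(\xb,\bm\xi),\qquad u=\int_{1/2}^{U}\frac{\mathrm dy}{\Psi_{\xb}(y)} .
\]
The map $U\mapsto u$ is an increasing diffeomorphism onto an open interval $J_z$. Its inverse $Y$ is the conditional distribution function of $u$, and $Y'=\Psi_{\xb}(Y)$. Hence, on $J_z$,
\[
f_z=\Psi_{\xb}(Y),\qquad f_z'=-q_{\xb}(Y)f_z\quad\text{a.e.}
\]
This density tends to zero at both ends of $J_z$ and has an integrable derivative, so its extension by zero is absolutely continuous. Its score is $q_{\xb}(U)$, which gives $\phi_{\ab}=\tau(\xb)\sigma$. It is log-concave because $q_{\xb}(Y)$ is nondecreasing. Finally, $g_z$ is locally integrable on $J_z$, because $\int g_z^2f_z<\infty$ a.s.\ and $f_z$ is positive and continuous there.
\end{IEEEproof}

\subsection{A testing version of the tighter covariance inequality}

\begin{theorem}[Testing inequality]\label{thm:main}
Let $\ab\in\R^L$ and $g=\ab\T\gb$.
\begin{itemize}
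\item[i)] The testing bound of any path system satisfies $Z\leq\ab\T\,\mathbf{MMSE}\,\ab$.
\item[ii)] If the system is regular, then
\begin{equation}\label{eq:regular}
Z\geq\E\biggl[\frac{(\E[g\sigma|\xb])_+^2}{\E[\sigma^2|\xb]}\biggr].
\end{equation}
\item[iii)] For every $\phib\in\mathcal H^M$, adapted systems exist. Each of them satisfies, for every estimator $\widehat{\gb}$,
\begin{equation}\label{eq:main}
\ab\T\,\mathbf{MSE}(\widehat{\gb})\,\ab\ \geq\ Z\ \geq\ \ab\T\,\mathbf{TBLB}\,\ab\ \geq\ \ab\T\,\mathbf{BLB}\,\ab .
\end{equation}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The posterior mean $c=\E[g|\xb]$ is a function of $z$. By \eqref{eq:valid}, $\mathcal Z(f_z,g_z)\leq\E[(g-c)^2|z]$. Taking expectations proves i).

For a regular system, Proposition~\ref{prp:dom} applies to almost every $z$, with $\tau$ any nonnegative function of $\xb$. Conditioning on $\xb$ gives
\begin{equation}\label{eq:cond}
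\E[\mathcal Z(f_z,g_z)|\xb]\geq2\tau(\xb)\,\E[g\sigma|\xb]-\tau(\xb)^2\,\E[\sigma^2|\xb].
\end{equation}
The choice $\tau(\xb)=(\E[g\sigma|\xb])_+/\E[\sigma^2|\xb]$ proves ii).

Adapted systems exist by Proposition~\ref{prp:exist}. For such a system, choose $\tau$ with $\tau\sigma=\phi_{\ab}$. By \eqref{eq:phia}, the right side of \eqref{eq:cond} equals $\ab\T\Rb_{\xb}\Qb_{\xb}^{+}\Rb_{\xb}\T\ab$. Averaging gives the middle inequality of \eqref{eq:main}. The other two follow from i) and \eqref{eq:source}.
\end{IEEEproof}

\subsection{Size of the gain}

In the proof of Proposition~\ref{prp:dom}, the score had zero integral over each superlevel set of the density. Revealing such a set to the estimator therefore does not lower the covariance bound. This fact holds in any dimension, and it yields a matrix bound whose gain can be quantified. For a log-concave scalar posterior and a nondecreasing $g$, that bound coincides with the testing bound (Corollary~\ref{cor:scalar}).

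We need the following estimate. It is essentially the spectral gap bound for slice sampling of Natarovskii, Rudolf and Sprungk \cite{NRS21}. We include their coupling argument, in a form that covers all log-concave densities.

\begin{proposition}\label{prp:NRS}
Let $f$ be a log-concave density on $\R^d$, and let $(\ub,\lambda)$ be uniform on $\{0<\lambda<f(\ub)\}$. If $h(\ub)$ is centered and square integrable, then
\[
\E\bigl[\E[h(\ub)|\lambda]^2\bigr]\leq c_d\,\E[h(\ub)^2],\qquad c_d=\frac d{d+1}.
\]
\end{proposition}

\begin{IEEEproof}
Let $f_{\max}=\sup f$, which is finite, and put $\Lambda(y)=\mathrm{vol}\{f>f_{\max}e^{-y}\}^{1/d}$ for $y>0$, with $\Lambda(0)=\Lambda(0+)$. This function is nondecreasing, and it is concave by the Brunn-Minkowski inequality. The variable $y=\ln(f_{\max}/\lambda)$ has a density proportional to $e^{-y}\Lambda(y)^d$, so $\varrho=\Lambda(y)$ has finite variance.

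The superlevel sets are nested, so $\varrho$ determines $\{f>\lambda\}$ up to a null set. Thus $\E[h|\lambda]=\E[h|\varrho]$. Denote this conditional expectation by $\mathcal Ah$, and consider the positive self-adjoint operator $\mathcal P=\mathcal A\mathcal A^*$ on square-integrable functions of $\varrho$.

Put $W(r)=\inf\{y\geq0:\Lambda(y)\geq r\}$. Let $U$ be uniform on $(0,1)$, and let $\mathcal E$ be an independent standard exponential variable. Given $\varrho=r$, the variable $\ln(f_{\max}/f(\ub))$ has distribution function $\min\{1,(\Lambda(\cdot)/r)^d\}$, which is that of $W(rU^{1/d})$. Given $\ub$, the variable $y$ has the law of $\ln(f_{\max}/f(\ub))+\mathcal E$. Hence
\[
\mathcal P\psi(r)=\E\bigl[\psi\bigl(\Lambda(W(rU^{1/d})+\mathcal E)\bigr)\bigr].
\]
For $e\geq0$, the nondecreasing map $r\mapsto\Lambda(W(r)+e)$ is $1$-Lipschitz on $[0,\sup\Lambda)$. Indeed, it is constant for $r\leq\Lambda(0)$, and for $\Lambda(0)\leq r<r'$ concavity gives
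\[
\Lambda(W(r')+e)-\Lambda(W(r)+e)\leq\Lambda(W(r'))-\Lambda(W(r))=r'-r .
\]
So $\mathcal P$ multiplies Lipschitz constants by at most $\E[U^{1/d}]=c_d$.

For a centered Lipschitz function $\psi$, it follows that $\|\mathcal P^n\psi\|^2\leq c_d^{2n}\,\mathrm{Lip}(\psi)^2\,\mathrm{Var}(\varrho)$ for all $n$. The spectral measure of $\psi$ is therefore carried by $[0,c_d]$, and $\|\mathcal A^*\psi\|^2=\langle\psi,\mathcal P\psi\rangle\leq c_d\|\psi\|^2$. Such functions are dense among centered square-integrable functions. Both $\mathcal A$ and $\mathcal A^*$ preserve centering, so the same norm bound holds for $\mathcal A$ on centered functions.
\end{IEEEproof}

\begin{theorem}[Reduction of the gap]\label{thm:gap}
Let $\ub\in\R^d$ be jointly distributed with $(\xb,\tb)$, with conditional density $f_{\xb}\in W^{1,1}(\R^d)$ given $\xb$. Assume that $\sigb=-\nabla\ln f_{\xb}(\ub)$ satisfies $\E[\|\sigb\|^2|\xb]<\infty$ a.s. Let $\lambda=Vf_{\xb}(\ub)$, where $V$ is an independent uniform variable on $(0,1)$, and put
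\[
\mathbf S=\E[\mathrm{Cov}(\gb|\xb,\lambda)],\qquad
\mathbf B=\E\bigl[\E[\gb\sigb\T|\xb]\,\E[\sigb\sigb\T|\xb]^{+}\,\E[\sigb\gb\T|\xb]\bigr].
\]
Then $\mathbf{MMSE}\succeq\mathbf S\succeq\mathbf B$. If $f_{\xb}$ is log-concave for a.e.\ $\xb$, then
\begin{equation}\label{eq:gap}
\mathbf S\succeq\mathbf B+\frac1{d+1}\,(\mathbf{MMSE}-\mathbf B).
\end{equation}
For every $d$, the constant $1/(d+1)$ is best possible, even when $\ub=\tb$ and hence $\mathbf B=\mathbf{TBCRB}$.
\end{theorem}

\begin{IEEEproof}
Given $(\xb,\lambda)$, the vector $\ub$ is uniform on $\{f_{\xb}>\lambda\}$. By the chain rule, $(\ln(f_{\xb}/\lambda))_+$ belongs to $W^{1,1}(\R^d)$, with gradient $-\sigb\,\ind\{f_{\xb}>\lambda\}$. The gradient of such a function has integral zero. Therefore $\E[\sigb|\xb,\lambda]=\bm0$.

Fix $\ab$, and consider the residual
\[
e=g-\E[g|\xb]-\E[g\sigb\T|\xb]\,\E[\sigb\sigb\T|\xb]^{+}\sigb .
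\]
We have $\E[e|\xb]=0$ and $\E[e|\xb,\lambda]=\E[g|\xb,\lambda]-\E[g|\xb]$. The Pythagorean theorem gives
\[
\E[e^2]=\ab\T(\mathbf{MMSE}-\mathbf B)\ab,\qquad
\E\bigl[\E[e|\xb,\lambda]^2\bigr]=\ab\T(\mathbf{MMSE}-\mathbf S)\ab .
\]
The first assertion now follows from Jensen's inequality.

Given $(\xb,\ub)$, the level $\lambda$ is independent of $\tb$. Hence $\E[e|\xb,\lambda]=\E[h|\xb,\lambda]$, where $h=\E[e|\xb,\ub]$. In the log-concave case, Proposition~\ref{prp:NRS}, applied for each $\xb$, bounds the second moment of this variable by $c_d\E[h^2]\leq c_d\E[e^2]$. This is \eqref{eq:gap}.

For sharpness, let $\ub=\tb$ be independent of $\xb$, with density proportional to $e^{-\|\tb\|}$, and let $g=\|\tb\|$. Then $\E[g\sigb]=\E[\tb]=\bm0$, so $B=0$, while $\mathrm{MMSE}=d$. The superlevel set is a ball whose radius $y$ has a gamma law of shape $d+1$ and unit rate, and $\E[g|\lambda]=c_d\,y$. Thus $\mathrm{MMSE}-S=c_d^2(d+1)=c_d\,d$, and \eqref{eq:gap} is an equality.
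\end{IEEEproof}

The position variable of Proposition~\ref{prp:exist} is log-concave whatever the model. Applying Theorem~\ref{thm:gap} to it, with $d=1$, gives a quantitative improvement of \eqref{eq:source} under no additional hypothesis.

\begin{corollary}
For every model, every $\phib\in\mathcal H^M$ and every $\ab$, the bound $S$ for $g=\ab\T\gb$ obtained from the position variable of Proposition~\ref{prp:exist} satisfies
\[
\ab\T\,\mathbf{MMSE}\,\ab\ \geq\ S\ \geq\ \tfrac12\,\ab\T(\mathbf{MMSE}+\mathbf{TBLB})\,\ab .
\]
\end{corollary}

\begin{IEEEproof}
For a.e.\ $\xb$, either $\sigma=\phi_{\ab}$ or $\phi_{\ab}=0$. By \eqref{eq:phia}, $B\geq\ab\T\,\mathbf{TBLB}\,\ab$, and \eqref{eq:gap} applies.
\end{IEEEproof}

The paths of Proposition~\ref{prp:exist} depend on the posterior, so no computational advantage is claimed for them. We now turn to explicit paths.

\section{Bounds of Cram\'er-Rao type and a wider class of efficient models}\label{sec:CR}

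\subsection{Scalar case ($K=L=1$)}

Take $z=\xb$ and $u=\theta$. The weight \eqref{eq:w} does not depend on $\xb$, so the testing bound is posterior-free:
\begin{equation}\label{eq:Zscalar}
Z=\iint_{s<t,\ s,t\in\Theta}w(s,t)\Bigl[\int\min\{p(\xb,s),p(\xb,t)\}\dd\xb\Bigr]\dd s\dd t .
\end{equation}
For $g(\theta)=\theta$, it is the ZZB.

\begin{corollary}\label{cor:scalar}
Assume (R), and let $g$ be nondecreasing.
\begin{itemize}
\item[i)] We have $\mathrm{MMSE}\geq Z\geq\mathrm{TBCRB}$.
\item[ii)] If $g$ is strictly increasing and $\{p(\cdot|\xb)>0\}$ is a.s.\ an interval, then $Z>\mathrm{TBCRB}$ unless $\mathrm{TBCRB}=\mathrm{MMSE}$.
\item[iii)] If the posterior is a.s.\ log-concave, then
\begin{equation}\label{eq:half}
Z\geq\mathrm{TBCRB}+\tfrac12(\mathrm{MMSE}-\mathrm{TBCRB}).
\end{equation}
The constant $1/2$ is best possible, even for $g(\theta)=\theta$.
\end{itemize}
\end{corollary}

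\begin{IEEEproof}
Here $\sigma=\phi^{\mathrm{CR}}$. Apply \eqref{eq:mono} with $k=-g$, sum over the intervals, and integrate over $\lambda$. This shows that $R_{\xb}\geq0$, with strict inequality if $g$ is strictly increasing. The system is thus adapted, with $\tau=R_{\xb}/Q_{\xb}$, and i) follows from Theorem~\ref{thm:main}.

If $Z=\mathrm{TBCRB}$ under the assumptions of ii), then \eqref{eq:dom} is an equality for a.e.\ $\xb$, with $\tau>0$. So $g-\tau\sigma$ is constant given $\xb$, and $\mathrm{Var}(g|\xb)=R_{\xb}^2/Q_{\xb}$. This proves ii).

In case iii), each superlevel set is a single interval, so \eqref{eq:layer} is an equality. All pairs are admissible, and \eqref{eq:exact} gives $Z=\E[\mathrm{Var}(g|\xb,\lambda)]=S$. Theorem~\ref{thm:gap} yields \eqref{eq:half}.

For sharpness, take $g(\theta)=\theta$ and a posterior proportional to $e^{-\theta}$ for $\theta\geq0$ and to $e^{\theta/\delta}$ for $\theta<0$. Its variance is $1+\delta^2$, and its Fisher information is $1/\delta$. The superlevel interval has length $(1+\delta)y$, where $y$ has density $ye^{-y}$, so $Z=(1+\delta)^2/2$. Therefore
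\[
\frac{Z-\mathrm{TBCRB}}{\mathrm{MMSE}-\mathrm{TBCRB}}=\frac{1+\delta^2}{2(1-\delta+\delta^2)},
\]
which tends to $1/2$ as $\delta\to0$.
\end{IEEEproof}

Inequality \eqref{eq:half} also bounds the MMSE from above. For log-concave posteriors,
\[
Z\leq\mathrm{MMSE}\leq2Z-\mathrm{BCRB},
\]
and neither side involves a posterior expectation.

The ZZB also dominates the entropy-power improvement of the TBCRB \cite{Mer26}. Let $f$ be a posterior density with finite differential entropy $H_{\xb}$, and let $A=\{f>\lambda\}$. Since $t-s\geq|A\cap(s,t)|$, the integral of $(t-s)/2$ over pairs $s<t$ in $A$ is at least $|A|^3/12$. Integrating over $\lambda$ shows that $\mathcal Z(f,g)$, for $g(t)=t$, is at least the variance of the symmetric decreasing rearrangement of $f$. That density has entropy $H_{\xb}$, and the Gaussian law maximizes entropy at a given variance. Hence
\[
\mathrm{ZZB}\geq\frac1{2\pi e}\,\E\bigl[e^{2H_{\xb}}\bigr].
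\]
With Stam's inequality, this gives a second proof of Corollary~\ref{cor:scalar}~i) in the special case $g(\theta)=\theta$.

\subsection{Condition for efficiency}

In \cite[Section~IV-C]{BFOC19}, the models attaining the scalar TBCRB are described as those whose posterior is an exponential function of $\theta\widehat g(\xb)-G(\theta)$. For the bound \eqref{eq:Zscalar}, any nondecreasing function can replace the exponential.

\begin{proposition}
Let $\Theta=\R$, let $g$ be an increasing homeomorphism of $\R$, and let the posterior densities be continuous. Then \eqref{eq:Zscalar} equals the MMSE if and only if, for a.e.\ $\xb$,
\[
p(\theta|\xb)=F_{\xb}\bigl(\theta\,\widehat g(\xb)-G(\theta)\bigr)
\]
for some number $\widehat g(\xb)$ and some nondecreasing function $F_{\xb}$. In that case, $\widehat g(\xb)=\E[g|\xb]$.
\end{proposition}

\begin{IEEEproof}
Fix $f=p(\cdot|\xb)$ and $c\in\R$, and put $\psi(t)=ct-G(t)$. We have $\overline m_s(\beta)\to+\infty$ as $\beta\to+\infty$, and $\underline m_t(\alpha)\to-\infty$ as $\alpha\to-\infty$. So the only loss in the proof of \eqref{eq:valid} comes from \eqref{eq:test}.

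Here $w>0$, the set $\{m=c\}$ is null, and $\psi(t)-\psi(s)=(c-m(s,t))(t-s)$. By continuity, \eqref{eq:valid} is thus an equality exactly when
\[
\psi(s)<\psi(t)\ \Longrightarrow\ f(s)\leq f(t)\qquad\text{for all }s,t\in\R .
\]
Assume this implication, and let $\psi(s)=\psi(t)$ with $s\neq t$. Since $\psi$ is strictly concave, it takes both larger and smaller values arbitrarily close to $s$. Hence $f(s)=f(t)$. The implication is therefore equivalent to $f$ being a nondecreasing function of $\psi$.

Finally, $\mathcal Z(f,g)\leq\mathrm{Var}(g|\xb)\leq\int(g-c)^2f$, and the second inequality is strict unless $c=\E[g|\xb]$. This proves both assertions.
\end{IEEEproof}

For $g(\theta)=\theta$, we recover the known condition that the posterior be symmetric and unimodal \cite{BSEV97,JDC24}.

\subsection{Vector case}

\subsubsection{Straight paths}
Assume (R), and let $\gb$ be locally integrable on $\Theta$. For a nonzero direction $\bm d=\bm d(\xb)$, put $u=\bm d\T\tb/\|\bm d\|^2$ and $z=(\xb,\tb-u\bm d)$. A Sobolev function has a version that is absolutely continuous on almost every line parallel to $\bm d$. So this system is regular, with score $\bm d\T\phib^{\mathrm{CR}}$. It is adapted to $(\phib^{\mathrm{CR}},\ab)$ when $\bm d$ is a positive multiple of $\Qb_{\xb}^{-1}\Rb_{\xb}\T\ab$, the direction being arbitrary where that vector vanishes.

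For $\gb(\tb)=\tb$ and $\ab\T\bm d=1$, we have $\Rb_{\xb}=\bm I$, and \eqref{eq:regular} becomes
\begin{equation}\label{eq:lines}
\int_0^\infty\frac h2\iint\min\{p(\xb,\tb),p(\xb,\tb+h\bm d)\}\dd\xb\dd\tb\dd h
\ \geq\ \E\Bigl[\frac1{\bm d\T\Qb_{\xb}\bm d}\Bigr].
\end{equation}
With $\bm d\propto\Qb_{\xb}^{-1}\ab$, the right side is $\ab\T\,\mathbf{TBCRB}\,\ab$. With the fixed direction $\bm d\propto\E[\Qb_{\xb}]^{-1}\ab$, it is at least $\ab\T\,\mathbf{BCRB}\,\ab$, by Jensen's inequality. The extended ZZB of \cite{BSEV97} maximizes the inner double integral over fixed directions for each $h$. It therefore always dominates the vector BCRB.

\subsubsection{Curved paths and weighted bounds}
Here (R) is not needed. Let $\Theta$ be open, let $g$ be locally bounded, and let $\vb$ be a $C^1$ vector field on $\Theta$ that does not depend on $\xb$. Denote its maximal flow by $T_h$, and put
\[
\rho_h(\xb,\tb)=p(\xb,T_h\tb)\det\frac{\partial T_h\tb}{\partial\tb\T}.
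\]
Let $w_{\tb}(h)$ be the weight $w(0,h)$ of \eqref{eq:w} for the function $r\mapsto g(T_r\tb)$. Both quantities are set to zero where $T_h\tb$ is undefined. Define the posterior-free bound
\begin{equation}\label{eq:Zv}
Z_{\vb}=\int_\Theta\int_0^\infty w_{\tb}(h)\Bigl[\int\min\{p(\xb,\tb),\rho_h(\xb,\tb)\}\dd\xb\Bigr]\dd h\dd\tb .
\end{equation}

\begin{theorem}[Testing along a flow]\label{thm:flow}
We have $\mathrm{MMSE}\geq Z_{\vb}$. Assume in addition that:
\begin{itemize}
\item $p(\xb,\cdot)$ is $C^1$ on $\Theta$ for a.e.\ $\xb$;
\item $\phi_{\vb}=-\mathrm{div}_{\tb}(\vb p)/p$ has a finite second moment;
\item for a.e.\ $(\xb,\tb)$, $\rho_h(\xb,\tb)\to0$ at every finite endpoint of the existence interval of $h\mapsto T_h\tb$.
\end{itemize}
Then
\begin{equation}\label{eq:flow}
Z_{\vb}\ \geq\ \E\biggl[\frac{(\E[g\phi_{\vb}|\xb])_+^2}{\E[\phi_{\vb}^2|\xb]}\biggr]\ \geq\ \frac{(\E[g\phi_{\vb}])_+^2}{\E[\phi_{\vb}^2]} .
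\end{equation}
\end{theorem}

\begin{IEEEproof}
Orbits may be periodic or recurrent, so we give them a random time origin. Let $u$ be independent of $(\xb,\tb)$, with density $\kappa(t)=\frac\varepsilon2e^{-\varepsilon|t|}$. The curve $t\mapsto T_{t-u}\tb$ is defined on an open interval $J$. Let $r$ be the first element of $J$ in a fixed enumeration of the rationals, and put
\[
\bm\eta=T_{r-u}\tb,\qquad z=(\xb,r,\bm\eta).
\]
Then $\tb=T_{u-r}\bm\eta$, and $J=J_z$ is the existence interval of the orbit of $\bm\eta$, shifted by $r$.

For fixed $r$ and $u$, change variables from $\tb$ to $\bm\eta$. The joint density of $(z,u)$ is $\kappa(u)\rho_{u-r}(\xb,\bm\eta)$ times the indicator that $r$ is the first rational of $J_z$. That indicator depends only on $z$. We thus have a path system, with
\[
f_z(t)\propto\kappa(t)\,\rho_{t-r}(\xb,\bm\eta).
\]
By the chain rule, $f_z(u+h)/f_z(u)=\chi_h\,\kappa(u+h)/\kappa(u)$, where $\chi_h=\rho_h(\xb,\tb)/p(\xb,\tb)$. The testing bound $Z^\varepsilon$ of this system and the bound \eqref{eq:Zv} can therefore be written as
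\begin{align*}
Z^\varepsilon&=\E\Bigl[\int_0^\infty w_{\tb}(h)\int_\R\min\{\kappa(t),\chi_h\kappa(t+h)\}\dd t\dd h\Bigr],\\
Z_{\vb}&=\E\Bigl[\int_0^\infty w_{\tb}(h)\min\{1,\chi_h\}\dd h\Bigr].
\end{align*}
The minimum and the maximum of $\kappa(t)$ and $\kappa(t+h)$ have integrals $e^{-\varepsilon h/2}$ and $2-e^{-\varepsilon h/2}$. So the integral over $t$ lies between these two multiples of $\min\{1,\chi_h\}$. The lower estimate, Theorem~\ref{thm:main}~i) and monotone convergence give $Z_{\vb}\leq\mathrm{MMSE}<\infty$. Dominated convergence then gives $Z^\varepsilon\to Z_{\vb}$ as $\varepsilon\to0$.

Under the additional assumptions, Liouville's formula gives $\partial_h\rho_h=-\phi_{\vb}(\xb,T_h\tb)\rho_h$ where $\rho_h>0$. The score of the system is thus
\[
\sigma=\phi_{\vb}(\xb,\tb)+\varepsilon\,\mathrm{sign}(u).
\]
The density $f_z$ is locally absolutely continuous in $J_z$ and tends to zero at its finite endpoints. Its derivative is a.s.\ integrable, since $\E|\sigma|<\infty$. Hence the system is regular. By independence and symmetry of $u$,
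\[
\E[g\sigma|\xb]=\E[g\phi_{\vb}|\xb],\qquad\E[\sigma^2|\xb]=\E[\phi_{\vb}^2|\xb]+\varepsilon^2 .
\]
Letting $\varepsilon\to0$ in \eqref{eq:regular} proves the first inequality of \eqref{eq:flow}. The second follows from the Cauchy-Schwarz inequality.
\end{IEEEproof}

The endpoint assumption is empty for complete fields, such as compactly supported ones. For $K=1$, it follows from the usual condition that $vp$ vanish at the boundary.

After replacing $\vb$ by $-\vb$ if necessary, the last term of \eqref{eq:flow} is the weighted BCRB of \cite{BMZ87,GL95}. Its numerator equals $\E[\vb\T\nabla g]^2$ whenever integration by parts is allowed. Matrix weights are covered too: along $\ab$, the BLB generated by several fields is generated by one linear combination of them with constant coefficients. Thus, for every weight satisfying the stated assumptions, $Z_{\vb}$ dominates the corresponding weighted BCRB, including those considered in \cite{Tsa20,AT24,You26}. In particular, it is asymptotically tight whenever that bound is.

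\subsubsection{A limit of posterior-free bounds}
In \eqref{eq:lines}, domination of the vector TBCRB required a direction depending on $\xb$. The next result shows that tests between fixed pairs cannot suffice.

\begin{proposition}\label{prp:impossible}
Let $K\geq2$, $\gb(\tb)=\tb$ and $\|\ab\|=1$. Consider a lower bound on $\ab\T\,\mathbf{MMSE}\,\ab$ that is valid for all models satisfying (R). Suppose that it depends only on the prior and, for each pair $(\tb,\tb')$, on the law of $p(\xb|\tb')/p(\xb|\tb)$ under $\tb$. Then there is no $c>0$ for which this bound is always at least $c\,\ab\T\,\mathbf{TBCRB}\,\ab$.
\end{proposition}

\begin{IEEEproof}
Let $\tb,\bm b,\bm n\sim\mathcal N(\bm0,\bm I_K)$ and $b,n\sim\mathcal N(0,1)$ be independent, and let $\delta>0$. Consider the two observations
\[
\xb_1=(\bm b,\ \bm b\T\tb+\delta n),\qquad\xb_2=(b,\ b\,\tb+\delta\bm n).
\]
In both models, the log-likelihood ratio of a pair has the law of $Dn-D^2/2$, with $D$ independent of $n$. In the first model $D=|\bm b\T(\tb'-\tb)|/\delta$, and in the second $D=|b|\,\|\tb'-\tb\|/\delta$. These two variables have the same law, so the bound takes the same value in both models.

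The posteriors are Gaussian, (R) holds, and the TBCRB equals the MMSE in each model. Moreover,
\[
\mathbf{TBCRB}_1=\bm I-\E\Bigl[\frac{\bm b\bm b\T}{\delta^2+\|\bm b\|^2}\Bigr]\succeq\Bigl(1-\frac1K\Bigr)\bm I,
\qquad
\mathbf{MMSE}_2=\E\Bigl[\frac{\delta^2}{\delta^2+b^2}\Bigr]\bm I\preceq\delta\sqrt{\frac\pi2}\,\bm I .
\]
Validity in the second model forces the bound to be at most $\delta\sqrt{\pi/2}$ in the first. Letting $\delta\to0$ completes the proof.
\end{IEEEproof}

\section{Study of a Gaussian scale example}\label{sec:example}

\subsection{Variance with a beta prior}

In the example of \cite{BFOC19}, $\xb|\theta\sim\mathcal N(\bm0,\theta\bm I_N)$ and $p(\theta)\propto\theta^{\nu-1}(1-\theta)^{\nu-1}$ on $(0,1)$, with $\nu>2$. Condition (R) holds. The posterior is positive on $(0,1)$ and its score is not affine in $\theta$, so $\mathrm{TBCRB}<\mathrm{MMSE}$. Corollary~\ref{cor:scalar} then gives
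\[
\mathrm{MMSE}\geq\mathrm{ZZB}>\mathrm{TBCRB}\qquad\text{for every }N\geq1 .
\]
For $s<t$, the optimal test compares $\|\xb\|^2/2$ with
\[
\omega=\frac{st}{t-s}\Bigl(\frac N2\ln\frac ts+\ln\frac{p(s)}{p(t)}\Bigr)_+ .
\]
The bracket in \eqref{eq:ZZB} is therefore $p(s)[1-P(N/2,\omega/s)]+p(t)P(N/2,\omega/t)$, where $P$ is the regularized lower incomplete gamma function. The Whittaker functions that enter the TBCRB in \cite{BFOC19} are not needed.

\subsection{Precision with a gamma prior}

Now let $\xb|\theta\sim\mathcal N(\bm0,\theta^{-1}\bm I_N)$ and $p(\theta)\propto\theta^{\nu-1}e^{-\theta}$ on $(0,\infty)$, with $\nu>2$ and $g(\theta)=\theta$. The posterior is a gamma law of shape $k=\nu+N/2$ and rate $b=1+\|\xb\|^2/2$. Its variance is $k/b^2$, and its Fisher information is $b^2/(k-2)$. Since $1/b$ has a beta law with parameters $\nu$ and $N/2$,
\[
\mathrm{MMSE}=\frac{\nu(\nu+1)}{k+1},\qquad
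\mathrm{TBCRB}=\Bigl(1-\frac2k\Bigr)\mathrm{MMSE},\qquad
\mathrm{BCRB}=\frac{(\nu-1)(\nu-2)}{k-1}.
\]
The posterior is log-concave, so \eqref{eq:half} gives $\mathrm{ZZB}\geq(1-1/k)\,\mathrm{MMSE}$.

Next, take the complete field $v(\theta)=\theta$. Then
\[
T_h\theta=e^h\theta,\qquad
w_\theta(h)=\frac{2\theta^2}h\Bigl(\frac{e^h-1}h-1\Bigr)\Bigl(e^h-\frac{e^h-1}h\Bigr),\qquad
\phi_v=b\theta-k .
\]
We have $\E[\theta\phi_v|\xb]=k/b$ and $\E[\phi_v^2|\xb]=k$. The middle term of \eqref{eq:flow} is thus $\E[k/b^2]$, and
\[
Z_v=\mathrm{MMSE}\qquad\text{for every }N\geq1 .
\]
For $\nu=3$ and $N=2$, these results read $\mathrm{BCRB}=2/3$, $\mathrm{TBCRB}=1.2$, $\mathrm{ZZB}\geq1.8$ and $Z_v=\mathrm{MMSE}=2.4$.

Even the optimally weighted BCRB is not exact here. For any weight $v(\theta)$, the function $\phi_v=vb-v'-(k-1)v/\theta$ is affine in $b$ at fixed $\theta$. The gap between the MMSE and the weighted BCRB is $\min_c\E[(\theta-k/b-c\,\phi_v)^2]$. It is therefore at least the mean residual variance of the linear regression of $k/b$ on $b$, given $\theta$. That number is positive and does not depend on $v$.

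\section{Concluding remarks}\label{sec:conclusion}

The tighter covariance inequality is a relaxation of a testing inequality. Along suitable paths, a bound of Ziv-Zakai type lies between the MMSE and any given tighter bound of the Weiss-Weinstein family. For a scalar parameter, the ordinary ZZB already dominates the TBCRB. Under log-concavity it closes at least half of the remaining gap, and its valley-filled version inherits both guarantees. For nonlinear functions and vector parameters, the weight \eqref{eq:w} yields new posterior-free bounds that dominate the weighted BCRBs.

For general generating functions, including the finite-difference functions of Bobrovsky-Zakai and Weiss-Weinstein type, our adapted paths depend on the observation. Proposition~\ref{prp:impossible} shows that this dependence cannot be removed in general when $K\geq2$. We have not determined whether it can be removed for those finite-difference functions when $K=1$.

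\end{document}
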